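# Approachability in Countable Markovian Systems: Geometric Growth of Return Times in Place of Moment Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Two decision makers with finite action sets control a countable Markov chain with vector payoffs. Shimkin and Shwartz proved that a closed set is approachable if each of its Blackwell half-spaces can be guaranteed by a strategy whose cycles from a fixed state have uniformly bounded second moments. We remove the moment conditions. Call a play *tame* if its return times to the fixed state grow at most geometrically and its average payoff stays bounded. It suffices that, against each opposing strategy separately, each half-space can be reached on tame plays with positive probability, by a strategy that keeps the fixed state recurrent. When both the set and the payoff function are unbounded, a common bound on the limiting averages is also required. For convex sets, the condition is necessary and sufficient for approachability with tame plays. Geometric growth cannot be replaced by any faster growth. Under each of three two-sided conditions, we also characterize all approachable closed sets and show that every convex set is approachable or excludable. A server with heavy-tailed changeover times illustrates the results.**

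## I. Introduction

Suppose that a server divides its time among several classes of jobs, while other users interfere with its work. Its operator, DM1, wants the vector of long-run service rates to lie in a prescribed set. For a worst-case analysis, the other users are merged into one opponent, DM2. To balance the classes, DM1 has to change modes again and again, and a change may take very long. How often must the system regenerate for such balancing to be possible?

For repeated matrix games, Blackwell [2] reduced the vector problem to scalar ones. Each point outside the target determines a half-space, through its projection on the target. If DM1 can guarantee all these half-spaces, the target is approachable. Hou [7] and Spinat [13] showed that every approachable closed set contains a set with this property.

Shimkin and Shwartz [12] carried Blackwell's condition over to countable controlled Markov chains with unbounded payoffs. Their Theorem 3.1 requires second moments for the length and the total payoff of a cycle from a fixed state 0. The moments must be bounded uniformly over the half-spaces and over DM2's strategies. Their Theorem 3.4 characterizes approachable convex sets when both sides have stable stationary optimal strategies in the scalar games. They conjectured extensions to the recurrence conditions of Federgruen [5], naming the case of a recurrent state that depends on the strategies.

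Several extensions followed. Mannor and Shimkin [9] considered games with a state to which at least one player can force a return. Milman [10] gave conditions for finite stochastic games in terms of the scalar values. Kamal [8] gave a scheme for finite ergodic chains that does not wait for returns. Flesch, Laraki and Perchet [6] studied absorbing games, where the approachability–excludability alternative fails for convex sets. We know of no result for the countable model that dispenses with moments of the return time.

We replace the moment bounds by a property of individual plays. Let $T(k)$ be the time of the $k$th return to state 0. A play is *tame* if $T(k+1)/T(k)$ and the average payoff both stay bounded. Such a play may visit state 0 only $O(\log n)$ times in $n$ stages. The hypothesis of our main result, Theorem 3.1, is weaker than that of [12] in four respects.

1. No moment is required. The theorem applies to models in which every strategy has infinite mean return time.
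2. No uniformity over the half-spaces is required if the target or the payoff function is bounded. Otherwise only the limiting averages need a common bound.
3. The strategy for a half-space must keep state 0 recurrent, but it may depend on DM2's strategy.
4. That strategy needs to produce a tame play converging to the half-space only with positive probability.

The conclusion is still almost sure convergence at a rate uniform over DM2's strategies. For convex sets we obtain a necessary and sufficient condition for approachability with tame plays, with no further assumption on the model (Theorem 3.2). The geometric rate is the exact threshold (Proposition 6.1). Under two-sided conditions, Theorem 3.4 characterizes all approachable closed sets. It covers the setting of [12, Theorem 3.4] and, for bounded payoffs, the case named in the conjecture above.

The main step turns the positive-probability hypothesis into the convergence of a series of values of finite games. It is a game version of Prokhorov's dyadic-block criterion for the strong law [11]. A related passage from positive values to value one is known for tail objectives in finite games [4]. The steering argument is Blackwell's. Blocks of length proportional to the elapsed time, selected through a finite cover, were used in [8].

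Section II describes the model, and Section III states the results. Sections IV and V contain the main proofs. Section VI treats the server example and the sharpness of the conditions.

*Notation:* $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $d$ are Euclidean, with $d(x,\varnothing)=\infty$. The unit sphere of $\mathbb R^q$ is $U$, and $D_R=\{x:|x|\le R\}$. A *target* is a nonempty closed proper subset of $\mathbb R^q$.

## II. The Model

The state space $S$ is countable, the action sets $A_1,A_2$ are finite, and $p(\cdot|s,a^1,a^2)$ is the transition law. The payoff function $r(s,a^1,a^2)\in\mathbb R^q$, $q\ge1$, may be unbounded. At stage $n$ both decision makers know the history $h_n$, consisting of the states $s_0,\dots,s_n$ and all past actions. They then act simultaneously.

The set of randomized history-dependent strategies of DM$i$ is $\Pi_i$. The initial state is a fixed state 0 unless another is indicated. With $r_n$ the payoff at stage $n$, put
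$$V_n=\sum_{m<n}r_m,\qquad \bar r_n=V_n/n .$$
Every notion defined for DM1 has a symmetric version for DM2.

We use two standard facts.

**F1)** A zero-sum game whose payoff is a bounded function of $h_n$ has a value and optimal strategies, by backward induction. This remains true if actions are restricted to nonempty state-dependent subsets.

**F2)** The sets $\Pi_i$ are compact in the product topology, and the expectation of a bounded function of $h_n$ is continuous on $\Pi_1\times\Pi_2$. Dini's theorem gives the following consequence. Fix $\pi_1$, and let $X$ be a.s. finite under every $\pi_2$, with $\{X\le M\}$ determined by $h_M$ for each integer $M$. Then $\sup_{\pi_2}P(X>M)\to0$.

Let $0=T(0)<T(1)<\cdots$ be the times of the visits to state 0, and let $\tau=T(1)$. A play is **tame** if all $T(k)$ are finite and
$$\sup_{k\ge1}\frac{T(k+1)}{T(k)}<\infty,\qquad \sup_{n\ge1}|\bar r_n|<\infty. \tag{2.1}$$
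The suprema may depend on the play. A strategy $\pi_1$ is **recurrent** if, against every $\pi_2$, all $T(k)$ are a.s. finite. It is **tame** if, against every $\pi_2$, the play is a.s. tame.

*Definition 2.1:* A closed set $H$ is **feasible** for DM1 if for every $\pi_2$ there is a recurrent $\pi_1$ such that
$$P_{\pi_1,\pi_2}\big(\text{the play is tame and } d(\bar r_n,H)\to0\big)>0 .$$

To compare this with conditions on cycles, put
$$Y=\tau+\max_{m\le\tau}|V_m|,$$
with $Y=\infty$ if $\tau=\infty$. Call $\sigma\in\Pi_1$ **integrable** if
$$\int_0^\infty \sup_{\pi_2}P_{\sigma,\pi_2}(Y>t)\,dt<\infty. \tag{2.2}$$
For such $\sigma$, let $\Phi(\sigma)$ be the closed convex hull of the vectors $E_{\sigma,\pi_2}V_\tau/E_{\sigma,\pi_2}\tau$, $\pi_2\in\Pi_2$. This set is compact. Condition (2.2) is the Choquet integrability condition known from the strong law under sublinear expectations [14], and the next lemma uses the classical truncation argument.

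**Lemma 2.1:** Let $\sigma$ be integrable, and let DM1 restart it at every visit to 0. The resulting strategy is tame, and $d(\bar r_n,\Phi(\sigma))\to0$ a.s. against every $\pi_2$. In particular, $\Phi(\sigma)$ is feasible.

*Proof:* Let $G$ be the integrand in (2.2). Let $\xi_k\in\mathbb R^{1+q}$ consist of the length and total payoff of the $k$th cycle, and let $Y_k\ge|\xi_k|$ be the value of $Y$ for that cycle. Write $E_k$ for expectation given $h_{T(k-1)}$.

The conditional tail of $Y_k$ is at most $G$, so $Y_k/k\to0$ a.s. by the Borel–Cantelli lemma. For $\xi_k'=\xi_k1\{Y_k\le k\}$,
$$\sum_k\frac{E|\xi'_k|^2}{k^2}\le\sum_k\frac1{k^2}\int_0^k2tG(t)\,dt\le4\int_0^\infty G,$$
$$|E_k(\xi_k-\xi'_k)|\le kG(k)+\int_k^\infty G\to0 .$$
Martingale convergence and Kronecker's lemma give, a.s.,
$$(T(k),V_{T(k)})=\sum_{i\le k}E_i\xi_i+o(k).$$
The sum has the form $(m_k,m_kz_k)$ with $m_k\ge k$ and $z_k\in\Phi(\sigma)$. Hence $\bar r_{T(k)}-z_k\to0$. For $T(k)\le n\le T(k+1)$,
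$$|\bar r_n-\bar r_{T(k)}|\le Y_{k+1}(1+|\bar r_{T(k)}|)/k\to0 .$$
Finally, $T(k+1)/T(k)\le1+Y_{k+1}/k\to1$. □

The following two-sided conditions are needed only for Theorem 3.4.

**Q1)** There are $R<\infty$ and $v:U\to\mathbb R$ such that, for each $u\in U$, the set $\{x\in D_R:\langle x,u\rangle\ge v(u)\}$ is feasible for DM1 and $\{x:\langle x,u\rangle\le v(u)\}$ is feasible for DM2.

**Q2)** Under every pair of strategies, the play is a.s. tame.

**Q3)** The function $r$ is bounded, and there is $M$ such that $|E^s_{f,g}V_n-E^{s'}_{f,g}V_n|\le M$ for all $n$, all initial states $s,s'$, and all randomized stationary strategies $f,g$.

*Remarks:*

1) Condition C2 of [12] implies Q1, with $v(u)$ the value of the scalar average-payoff game in direction $u$. Its stable optimal strategies are integrable. By the proof of [12, Corollary 3.3], their sets $\Phi$ lie in the corresponding half-spaces, and those of DM1 lie in a common ball. Lemma 2.1 then applies.

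2) Suppose that $|r|\le R$, and that each stationary pair has a state $z=z(f,g)$ whose mean hitting time from every state is at most a fixed $M_0$. Stopping at $z$ gives $|E^s_{f,g}V_n-E^z_{f,g}V_n|\le2RM_0$, so Q3 holds. The states $z(f,g)$ need not belong to a finite set.

## III. Approachability: Definitions and Results

We use the definitions of [12].

*Definition 3.1:* A closed set $B$ is **approachable** by DM1 if some $\pi_1$ satisfies
$$\lim_{N\to\infty}\ \sup_{\pi_2}P_{\pi_1,\pi_2}\Big(\sup_{n\ge N}d(\bar r_n,B)>\epsilon\Big)=0\qquad\text{for all }\epsilon>0 .$$
It is **excludable** if DM2 can approach $\{x:d(x,B)\ge\delta\}$ for some $\delta>0$.

A **normal pair** of a target $B$ is a pair $(c,u)\in B\times U$ such that $d(c-tu,B)=t$ for some $t>0$. Its half-space is
$$H(c,u)=\{x:\langle x-c,u\rangle\ge0\}.$$
The point $c$ is then the only point of $B$ closest to $c-tu/2$. These are therefore exactly the half-spaces of Blackwell's condition, however ties between closest points are broken.

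**Theorem 3.1:** Let $B$ be a target, and assume one of the following.

a) $B$ or $r$ is bounded, and $H(c,u)$ is feasible for every normal pair of $B$.

b) For some $R$, the set $H(c,u)\cap D_R$ is feasible for every normal pair of $B$.

Then $B$ is approachable by a tame strategy.

The proof is in Section IV. It passes through a family of finite games, which we now define because they also give a criterion for convex sets.

Let $0\in Z\subset S$; only $Z=\{0\}$ and $Z=S$ will be used. Let $W$ be the set of states from which DM1 has a *forcing* strategy, that is, one which visits $Z$ infinitely often a.s. against every $\pi_2$. Call $Z$ a **base** if $Z\subset W$. Thus $S$ is always a base, and $\{0\}$ is a base exactly when a recurrent strategy exists.

An action $a^1$ is **safe** at $s\in W$ if $p(W|s,a^1,a^2)=1$ for all $a^2$. A forcing strategy uses only safe actions at histories of positive probability. Otherwise DM2 could leave $W$ with positive probability and then defeat the continuation strategy. In particular, each state in $W$ has a safe action.

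Fix a base $Z$, a closed set $H$, integers $L\ge2$ and $n\ge1$, and $\epsilon>0$. A play **succeeds at time $t$** if
$$n\le t\le Ln,\qquad s_t\in Z,\qquad d(\bar r_t,H)\le\epsilon,\qquad \max_{m\le t}|V_m|\le Lt. \tag{3.1}$$
It *fails* if there is no such $t$. In the **block game**, DM1 uses safe actions and minimizes the probability of failure. Put
$$e_n(H,L,\epsilon)=\sup_{s\in Z}\ \min_{\pi_1\text{ safe}}\ \max_{\pi_2}\ P^s_{\pi_1,\pi_2}(\text{failure}).$$
We say that $H$ is **secured** over $Z$, with constant $L$, if
$$\sum_{j\ge0}e_{2^j}(H,L,\epsilon)<\infty\qquad\text{for every }\epsilon>0. \tag{3.2}$$

This property is preserved when $H$ or $L$ is enlarged. Moreover,
$$H\text{ secured with constant }L\ \Longrightarrow\ H\cap D_L\text{ is nonempty and secured}. \tag{3.3}$$
Indeed, success places $\bar r_t$ in $\{x\in D_L:d(x,H)\le\epsilon\}$. These compact sets are nonempty by (3.2), and decrease to $H\cap D_L$ as $\epsilon\downarrow0$. They eventually lie in any given neighborhood of that set.

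**Theorem 3.2:** For a convex target $B$, the following are equivalent.

i) $B$ is approachable by a tame strategy.

ii) $B$ is feasible.

iii) For some $R$, the set $H\cap D_R$ is feasible for every closed half-space $H\supset B$.

iv) $\{0\}$ is a base, and $B$ is secured over it.

If $B$ or $r$ is bounded, $H\cap D_R$ may be replaced by $H$ in iii).

The equivalence of i) and ii) is a zero–one law. Either one strategy of DM1 obtains tame convergence to $B$ almost surely and uniformly, or one strategy of DM2 makes that event null against every recurrent strategy.

In terms of cycles, Theorem 3.1 takes the following form.

**Corollary 3.3:** Let $B$ be a target. Suppose that for each normal pair there is an integrable $\sigma$ with $\Phi(\sigma)\subset H(c,u)$. Suppose also that $B$ is bounded, or $r$ is bounded, or these sets $\Phi(\sigma)$ lie in a common ball. Then $B$ is approachable.

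*Proof:* A closed superset of a feasible set is feasible. Apply Lemma 2.1 and Theorem 3.1. □

The hypothesis of [12, Theorem 3.1] is the inclusion $\Phi(\sigma)\subset H(c,u)$, together with common bounds $E\tau^2\le M_2$ and $E(\sum_{n<\tau}|r_n|)^2\le R_2$. These bounds give $P(Y>t)\le2(M_2+R_2)/t^2$ and $\Phi(\sigma)\subset D_{\sqrt{R_2}}$. The approachability assertion of that theorem is thus a special case of the corollary.

Our last theorem places no tameness restriction on approaching strategies.

**Theorem 3.4:** Assume Q1, Q2 or Q3. For each $u\in U$ there is a largest number $v(u)$ such that $\{x:\langle x,u\rangle\ge v(u)\}$ is approachable. For every target $B$ the following hold.

i) $B$ is approachable if and only if it contains a nonempty closed set $C$ such that
$$v(u)\ge\langle c,u\rangle\quad\text{for every normal pair }(c,u)\text{ of }C. \tag{3.4}$$

ii) If $B$ is not approachable, there are $\delta>0$ and $\pi_2$ such that $\limsup_n d(\bar r_n,B)\ge\delta$ a.s. against every $\pi_1$.

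iii) If $B$ is convex, it is approachable when $v(u)\ge\inf_{x\in B}\langle x,u\rangle$ for all $u\in U$, and excludable otherwise.

Under Q3 these statements hold from every initial state, with the same $v$.

## IV. Proofs of Theorems 3.1 and 3.2

We first show that feasibility forces the series (3.2) to converge.

**Proposition 4.1:** If a closed set $H$ is feasible, then $\{0\}$ is a base and $H$ is secured over it.

*Proof:* A recurrent strategy exists, so $\{0\}$ is a base. Suppose that $H$ is not secured. Then for each $L\ge2$ there is $\epsilon_L>0$ with
$$\sum_j e_{2^j}(H,L,\epsilon_L)=\infty. \tag{4.1}$$
Choose an integer $\nu=\nu_L$ with $L^22^{-\nu}\le\min(1,\epsilon_L/2)$. We construct a strategy of DM2 that contradicts feasibility.

*i) One test.* For $j\ge\nu$, put $n=2^j$ and $b=2^{j-\nu}$, so that $Lb\le n$. The test $(L,j)$ occupies the stages in $[b,(L+1)n)$. Let $\theta$ be the first visit to 0 at or after $b$. If $\theta>Lb$, the test is void. Otherwise DM2 starts at $\theta$ an optimal strategy of the block game with parameters $(n,H,L,\epsilon_L)$, and follows it for $Ln$ stages.

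Let $F$ be the event that the test is void or the play starting at $\theta$ fails. This event is determined by $h_{(L+1)n}$. A recurrent $\pi_1$ uses safe actions, so against it F1 gives
$$P(F\mid h_b)\ge e_n(H,L,\epsilon_L). \tag{4.2}$$

*ii) The schedule.* Fix $L$ and an integer $m$ with $2^{m-\nu}\ge L+1$. Distinct tests $(L,j)$ whose indices are congruent modulo $m$ occupy disjoint intervals. The series (4.1) diverges along some residue class. Hence, beyond any given time, there is a finite batch of disjoint $L$-tests for which the bounds (4.2) sum to at least 1.

Schedule such batches one after another, with infinitely many batches for each $L$. Let $\pi_2$ carry out all the tests, and fix any recurrent $\pi_1$.

Lévy's extension of the Borel–Cantelli lemma states that events $F_i\in\mathcal F_{i+1}$ occur infinitely often a.s. on $\{\sum_iP(F_i|\mathcal F_i)=\infty\}$. Consequently, almost surely,
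$$\text{for every }L,\ F\text{ occurs in infinitely many }L\text{-tests}. \tag{4.3}$$

*iii) Tame plays pass the tests.* Consider a tame play with $d(\bar r_n,H)\to0$. Let $\lambda$ and $R$ be the two suprema in (2.1), and take $L\ge\max(2\lambda,3R)$. For each integer $m\ge T(1)$, the interval $[m,\lambda m]$ contains a visit to 0.

A sufficiently late $L$-test is therefore not void, and $\theta\le Lb\le n$. There is another visit at a time $\theta+t\in[\theta+n,\lambda(\theta+n)]$, and then $n\le t\le Ln$. For $m\le t$,
$$|V_{\theta+m}-V_\theta|\le R(2\theta+m)\le Lt .$$
The block average $y=(V_{\theta+t}-V_\theta)/t$ satisfies
$$|y-\bar r_{\theta+t}|=\frac\theta t\,|\bar r_{\theta+t}-\bar r_\theta|\le2RL2^{-\nu}\le\epsilon_L/2 .$$
So $d(y,H)\le\epsilon_L$ in all sufficiently late $L$-tests, and the play violates (4.3). Such plays have probability zero under $\pi_2$ and every recurrent $\pi_1$. This contradicts feasibility. □

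Next we join block strategies together. Fix a base $Z$. Suppose that for each *level* $\ell=1,2,\dots$ we are given:

- a finite nonempty menu $\mathcal K_\ell$ of sets secured with a common constant $L_\ell$;
- a rule $K_\ell:\mathbb R^q\to\mathcal K_\ell$;
- an accuracy $\epsilon_\ell>0$ and an integer $\nu_\ell$ with $L_\ell2^{-\nu_\ell}\le1$.

For a step from time $\theta$ to time $\theta'=\theta+t$, write
$$x=\bar r_\theta,\qquad y=\frac{V_{\theta'}-V_\theta}{t},\qquad \alpha=\frac t{\theta'},\qquad x'=\bar r_{\theta'}=(1-\alpha)x+\alpha y .$$
The step is **regular at level $\ell$** if
$$2^{-\nu_\ell-1}\le \frac t\theta\le L_\ell2^{-\nu_\ell},\qquad d(y,K_\ell(x))\le\epsilon_\ell,\qquad \max_{m\le t}|V_{\theta+m}-V_\theta|\le L_\ell t. \tag{4.4}$$

**Lemma 4.2:** Fix an initial state in $Z$. There are a deterministic nondecreasing function $\ell(\cdot)\to\infty$, a strategy of DM1, and a.s. finite visit times $\theta_0<\theta_1<\cdots$ to $Z$ with the following property. For every $\gamma>0$ there is $M\ge1$ such that, against every $\pi_2$, with probability at least $1-\gamma$ some index $i_0$ satisfies:

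- $\theta_{i_0}\le M$ and $|\bar r_{\theta_{i_0}}|\le M$;
- for all $i\ge i_0$, the step from $\theta_i$ to $\theta_{i+1}$ is regular at level $\ell(\theta_i)$.

*Proof:* By (3.2), choose integers $J_1<J_2<\cdots$ with $J_\ell\ge\nu_\ell$ and
$$\sum_{j\ge J_\ell}2^{\nu_\ell}\sum_{K\in\mathcal K_\ell}e_{2^{j-\nu_\ell}}(K,L_\ell,\epsilon_\ell)\le2^{-\ell}. \tag{4.5}$$
Set $\ell(\theta)=\ell$ for $2^{J_\ell}\le\theta<2^{J_{\ell+1}}$. DM1 uses a forcing strategy until $\theta_0$, the first visit to $Z$ at or after $2^{J_1}$.

Suppose that $2^j\le\theta_i<2^{j+1}$. Put $\ell=\ell(\theta_i)$ and $n=2^{j-\nu_\ell}$. DM1 starts an optimal strategy of the block game with parameters $(n,K_\ell(\bar r_{\theta_i}),L_\ell,\epsilon_\ell)$. The step ends at the first success, and is then regular. If there is no success within $L_\ell n$ stages, the state is still in $W$. DM1 then uses a forcing strategy, and the step ends at the next visit to $Z$.

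Each such step lasts at least $n$ stages, so at most $2^{\nu_\ell}$ steps start in $[2^j,2^{j+1})$. The probability that one of them fails is at most the $j$th term in (4.5). These bounds are summable over $j$ and do not depend on $\pi_2$.

Choose $j_0$ so that their sum over $j\ge j_0$ is at most $\gamma/2$. Let $\theta_{i_0}$ be the first $\theta_i\ge2^{j_0}$. Fact F2, applied to $X=\max(\theta_{i_0},|\bar r_{\theta_{i_0}}|)$, gives $M$ with $P(X>M)\le\gamma/2$ for all $\pi_2$. □

**Proposition 4.3:** Let $Z$ be a base and $B$ a target. Assume either

a) $B$ is bounded and every $H(c,u)$ is secured, or

b) for some $R$, every $H(c,u)\cap D_R$ is secured,

where $(c,u)$ ranges over the normal pairs of $B$. Then $B$ is approachable from every state in $Z$. If $Z=\{0\}$, the approaching strategy can be taken tame.

*Proof:* For each normal pair choose a secured compact set $K(c,u)\subset H(c,u)$. In case a) use (3.3), and put $X=\mathbb R^q$. In case b) take $K(c,u)=H(c,u)\cap D_R$, and put $X=D_{R+2}$. In both cases there is $b$ such that all points of $B$ closest to points of $X$ lie in $D_b$.

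*i) The menus.* Fix $\ell$ and put $\eta=1/\ell$. The set
$$\mathcal N_\ell=\{(c,u)\in(B\cap D_b)\times U:\ d(c-\eta u,B)=\eta\}$$
is compact. Each $(c_0,u_0)\in\mathcal N_\ell$ has a neighborhood on which
$$\min_{z\in K(c_0,u_0)}\langle z-c,u\rangle>-\eta/2 .$$
A finite subcover gives the menu $\mathcal K_\ell$. If $\mathcal N_\ell$ is empty, use any single $K(c,u)$.

For $x\in X$, select a closest point $c\in B$, and put $d=|x-c|$. If $d\ge\eta$, let $u=(c-x)/d$. Then $(c,u)\in\mathcal N_\ell$, and we choose $K_\ell(x)$ to satisfy the last inequality. For all other $x$ the choice is arbitrary.

Take $\epsilon_\ell=\eta/2$, a common constant $L=L_\ell$, and $\nu=\nu_\ell$ so large that
$$L2^{-\nu}(L+b)^2\le\eta^2. \tag{4.6}$$
Let DM1 use the strategy of Lemma 4.2.

*ii) One regular step.* Let $x\in X$. By (4.4) and (4.6), $|y-c|\le L+b$, $\alpha\le1/4$ and $\alpha(L+b)^2\le\eta^2$. If $d\ge\eta$, then $\langle y-c,u\rangle\ge-\eta$, and
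$$|x'-c|^2\le(1-\alpha)^2d^2+2\alpha(1-\alpha)d\eta+\alpha\eta^2\le\big((1-\alpha)d+2\alpha\eta\big)^2 .$$
The last inequality uses $\eta\le2(1-\alpha)d$. If $d<\eta$, then $|x'-c|\le d+\alpha(L+b)\le2\eta$. Since $1-\alpha=\theta/\theta'$, both cases give
$$\theta'\,\big(d(x',B)-\kappa\big)^+\le\theta\,\big(d(x,B)-\kappa\big)^+\qquad(x\in X,\ \kappa\ge2\eta). \tag{4.7}$$
In case b), every regular step has $|y|\le R+1$, whether or not $x\in X$. Hence
$$\theta'\,(|x'|-R-1)^+\le\theta\,(|x|-R-1)^+ . \tag{4.8}$$

*iii) Convergence.* Fix $\gamma$, work on the event of Lemma 4.2, and write $x_i=\bar r_{\theta_i}$. For $i\ge i_0$ we have $|x_i|\le M'$, where $M'$ is deterministic and independent of $\pi_2$. This follows from (4.7) with $\kappa=2$ in case a), and from (4.8) in case b). In case b), (4.8) also gives $x_i\in X$ once $\theta_i\ge M^2$.

Given $\kappa>0$, choose $N>M^2$ with $\ell(N)\ge2/\kappa$. The first $\theta_i\ge N$ is at most $2N$. By (4.7),
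$$d(x_i,B)\le\kappa+\frac{2N(M'+b)}{\theta_i}\qquad\text{whenever }\theta_i\ge N .$$
For $i\ge i_0$ and $\theta_i\le n\le\theta_{i+1}$, we have $\theta_i\ge n/2$. By (4.4) and (4.6), with $L=L_{\ell(\theta_i)}$,
$$|\bar r_n-x_i|\le(L+M')\,\frac{\theta_{i+1}-\theta_i}{\theta_i}\le\frac{1+M'}{\ell(\theta_i)} .$$
Thus, with probability at least $1-\gamma$, $d(\bar r_n,B)\le2\kappa$ beyond a deterministic time that does not depend on $\pi_2$. This proves approachability.

Since $\gamma$ is arbitrary, $\bar r_n$ is a.s. bounded and $\theta_{i+1}/\theta_i\to1$ a.s. If $Z=\{0\}$, the $\theta_i$ are among the $T(k)$, so the strategy is tame. □

For a convex target, every $H(c,u)$ contains the target. Proposition 4.3 a) therefore gives:
$$\text{a secured compact convex set is approachable, by a tame strategy if }Z=\{0\}. \tag{4.9}$$

*Proof of Theorem 3.1:* If $|r|\le R$, then $\bar r_n\in D_R$, and $d(\bar r_n,H)\to0$ implies $d(\bar r_n,H\cap D_R)\to0$. Bounded payoffs are thus covered by b). In the remaining cases, Proposition 4.1 supplies the hypothesis of Proposition 4.3 with $Z=\{0\}$. □

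*Proof of Theorem 3.2:* Clearly i) implies ii), and ii) implies iv) by Proposition 4.1. Under iv), (3.3) and (4.9) show that $B\cap D_L$ is feasible for some $L$, which gives iii) with $R=L$. Theorem 3.1 b) shows that iii) implies i).

For the last assertion, ii) implies that every half-space containing $B$ is feasible. When $B$ or $r$ is bounded, this in turn implies i), by Theorem 3.1 a). □

## V. Proof of Theorem 3.4

The three conditions lead to the same property.

**Lemma 5.1:** Under Q1, Q2 or Q3, there are a base $Z$ for both decision makers, a radius $R$ and a function $v$ such that, for all $u\in U$,
$$K_u^+=\{x\in D_R:\langle x,u\rangle\ge v(u)\}\quad\text{is secured by DM1},$$
$$K_u^-=\{x\in D_R:\langle x,u\rangle\le v(u)\}\quad\text{is secured by DM2}.$$
Under Q3 one may take $Z=S$.

*Proof: a) Condition Q1.* Take $Z=\{0\}$. The assertion for DM1 is Proposition 4.1.

By Theorem 3.2, DM1 can approach $K_w^+$ and DM2 can approach $\{x:\langle x,u\rangle\le v(u)\}$. Playing these strategies against each other shows that $K_w^+\cap K_u^-\ne\varnothing$ for all $u,w\in U$. So if a half-space $\{x:\langle x,w\rangle\le a\}$ contains $K_u^-$, then $a\ge v(w)$, and that half-space is feasible for DM2. The set $K_u^-$ is compact and convex. Theorem 3.2, applied to DM2, shows that it is secured.

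*b) Condition Q2.* We derive Q1. Put
$$G(t)=\sup_{\pi_1,\pi_2}P(Y>t),\qquad I(t)=\int_0^tG .$$
We first prove that $I(\infty)<\infty$.

Consider the auxiliary model in which DM2 chooses both actions and DM1 has no choice. Each strategy there is a mixture of pure ones, and each pure one is a pair of strategies of the original model. By Q2, $\mathbb R^q$ is feasible in the auxiliary model. Proposition 4.1 gives $L$ with $\sum_je_{2^j}<\infty$, where $e_n=e_n(\mathbb R^q,L,1)$ bounds the failure probability under every pair of original strategies.

Put $\Lambda=L+2L^2$ and fix $n$. Take any pair of strategies and restart both at each visit to 0, so that the cycles are i.i.d. Let $N\le n$ be the first $k$ with $T(k)\ge n$ or $Y_k>\Lambda n$.

If the play succeeds at $t$, then $T(N)\le t\le Ln$, and (3.1) gives $Y_N\le\Lambda n$. Also, $\sum_{k\le N}\min(Y_k,n)\ge n$ on every play. Wald's identity yields
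$$EN\cdot P(Y>\Lambda n)=P(Y_N>\Lambda n)\le e_n,\qquad n\le EN\cdot I(n).$$
Hence $nG(\Lambda n)\le e_nI(n)$, and
$$I(2\Lambda n)\le I(\Lambda n)+\Lambda nG(\Lambda n)\le(1+\Lambda e_n)\,I(\Lambda n).$$
Taking $n=2^j$ gives $I(\infty)\le I(\Lambda)\prod_j(1+\Lambda e_{2^j})<\infty$.

Now fix $u\in U$ and $a\in\mathbb R$. The payoff $E(\langle V_\tau,u\rangle-a\tau)$ is the uniform limit, over strategy pairs, of the same expectation restricted to $\{Y\le n\}$. By F1 and F2, this game has a value $w(a)$ and optimal strategies.

Since $1\le E\tau\le I(\infty)$ and $|EV_\tau|\le I(\infty)$, the function $w$ is continuous and changes sign. Let $v(u)$ be a zero of $w$. The optimal strategies at $a=v(u)$ are integrable. Their sets $\Phi$ lie in $K_u^+$ and $K_u^-$, respectively, with $R=I(\infty)$. Lemma 2.1 gives Q1.

*c) Condition Q3.* We use the standard vanishing-discount argument (cf. [5]). Take $Z=S$ and an integer $R\ge\max(2,\sup|r|)$. Fix $u$. For bounded $\psi:S\to\mathbb R$, let $(\Psi\psi)(s)$ be the value of the matrix game
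$$\langle r(s,a^1,a^2),u\rangle+\sum_{s'}p(s'|s,a^1,a^2)\psi(s').$$
For $0<\beta<1$, let $w_\beta$ be the bounded solution of $w_\beta=\Psi(\beta w_\beta)$. Optimal mixed actions in this equation define a stationary pair $(f,g)$ with
$$w_\beta(s)=(1-\beta)\sum_{n\ge0}\beta^nE^s_{f,g}\langle V_{n+1},u\rangle .$$
By Q3, $\psi_\beta=w_\beta-w_\beta(0)$ is bounded by $M$. It satisfies $\Psi(\beta\psi_\beta)=\psi_\beta+(1-\beta)w_\beta(0)$. Along some sequence $\beta\to1$, $\psi_\beta$ converges pointwise to a function $\psi$, and $(1-\beta)w_\beta(0)$ converges to a number $v(u)$. Dominated convergence gives $\Psi\psi=\psi+v(u)$.

Let DM1 use optimal mixed actions in the last equation. Then $\langle V_n,u\rangle-nv(u)+\psi(s_n)$ is a submartingale with uniformly bounded increments. By Azuma's inequality, $P^s(\langle\bar r_n,u\rangle<v(u)-\epsilon)$ decays exponentially in $n$, uniformly in $s$ and $\pi_2$. Taking $t=n$ and $L=R$ in (3.1), and then applying (3.3), shows that $K_u^+$ is secured. The argument for DM2 is symmetric. □

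*Proof of Theorem 3.4:* Take $Z,R,v$ from Lemma 5.1, and any initial state in $Z$. By (4.9), DM1 can approach each $K_w^+$ and DM2 can approach each $K_u^-$. So $v(u)$ is the largest approachable level in direction $u$. Furthermore $K_w^+$ and $K_u^-$ intersect, which gives
$$|v(w)-v(u)|\le R|w-u|. \tag{5.1}$$

*a) Sufficiency in i).* If $C\subset B$ satisfies (3.4), then $K_u^+\subset H(c,u)\cap D_R$ for each normal pair of $C$. By Proposition 4.3 b), $C$ is approachable, and so is $B$.

*b) Necessity in i), and ii).* We use a discrete form of the discriminating-kernel construction [3], whose connection with approachability is developed in [1]. Assume that no nonempty closed subset of $B$ satisfies (3.4), and put $X=D_{R+2}$.

For $k\ge1$, let $U_k$ be a finite $(1/k)$-net of $U$. Let $L_k$ be a common constant for the sets $K_u^-$, $u\in U_k$, and choose $\nu_k$ with $L_k2^{-\nu_k}\le1/k$. For $x\in X$ and $u\in U_k$, define the compact set
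$$\Gamma_k(x,u)=\{x+\alpha(y-x):\ 2^{-\nu_k-2}\le\alpha\le1/k,\ \ d(y,K_u^-)\le1/k\}\subset X .$$
Put
$$O_k^0=\{x\in X:d(x,B)>1/k\},$$
$$O_k^{m+1}=O_k^m\cup\{x\in X:\Gamma_k(x,u)\subset O_k^m\text{ for some }u\in U_k\}.$$
These sets are open in $X$, so $C_k=X\setminus\bigcup_mO_k^m$ is compact. If $x\in C_k$, every $\Gamma_k(x,u)$ meets $C_k$. Otherwise compactness would place it inside a single $O_k^m$.

Suppose that all $C_k$ are nonempty. A subsequence converges in the Hausdorff metric to a nonempty compact set $C\subset B$. Let $(c,u)$ be a normal pair of $C$. Choose $\rho=c-tu$, $t>0$, so that $c$ is the only point of $C$ closest to $\rho$. Let $c_k$ be a point of $C_k$ closest to $\rho$, so that $c_k\to c$ along the subsequence. Choose $u_k\in U_k$ with $u_k\to u$.

Some point $c_k+\alpha_k(y_k-c_k)$ of $\Gamma_k(c_k,u_k)$ lies in $C_k$, and it is no closer to $\rho$ than $c_k$. Therefore
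$$2\langle y_k-c_k,c_k-\rho\rangle+\alpha_k|y_k-c_k|^2\ge0 .$$
A limit point $y$ of the $y_k$ satisfies $\langle y-c,u\rangle\ge0$. Since $\langle y_k,u_k\rangle\le v(u_k)+1/k$, (5.1) also gives $\langle y,u\rangle\le v(u)$. Thus $C$ satisfies (3.4), a contradiction.

So some $C_k$ is empty, and by compactness $X=O_k^m$ for some $m$. Apply Lemma 4.2 to DM2 with the same data at every level: the menu $\{K_u^-:u\in U_k\}$, the accuracy $1/k$, and the constants $L_k,\nu_k$. At $x\in O_k^{i+1}\setminus O_k^i$, the rule selects a $u$ with $\Gamma_k(x,u)\subset O_k^i$. Elsewhere it is arbitrary.

Against any $\pi_1$, almost surely all late steps are regular. They have $|y|\le R+1$, so by (4.8) they eventually start in $X$. By (4.4), a regular step from $x\in X$ ends in $\Gamma_k(x,u)$. Among any $m+1$ consecutive late steps, one therefore starts in $O_k^0$. Hence $\limsup_nd(\bar r_n,B)\ge1/k$ a.s. This proves necessity in i), and also ii).

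*c) Convex sets.* For a normal pair of a convex $B$, $\langle c,u\rangle=\inf_{x\in B}\langle x,u\rangle$. The inequalities in iii) thus give (3.4) with $C=B$. If one of them fails, the corresponding $K_u^-$ is at positive distance from $B$, and DM2 can approach it. □

## VI. A Queueing Example and Sharpness of the Conditions

A server faces two queues, each with unlimited backlog. In state 0, DM1 spends one idle stage selecting a queue $i\in\{1,2\}$. At each stage of service at queue $i$, the payoff is a vector $r_i(a^1,a^2)$, where $a^2$ represents interference. DM1 also decides at each such stage whether to continue or stop.

Stopping begins a changeover of $\Delta$ idle stages, after which the state is 0. Idle stages pay zero. The successive changeover times $\Delta_1,\Delta_2,\dots$ are i.i.d. positive integers, and the state records the residual changeover time.

If $E\Delta=\infty$, then $E\tau=\infty$ under every pair of strategies, so no strategy is stable in the sense of [12]. Let $w(u)$ be the larger of the values of the matrix games $\langle r_1,u\rangle$ and $\langle r_2,u\rangle$.

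**Proposition 6.1:**

i) If $E\log\Delta<\infty$, every target whose normal pairs satisfy $w(u)\ge\langle c,u\rangle$ is approachable.

In the next two parts, let $r_1\equiv(1,0)$, $r_2\equiv(0,1)$ and $z=(\frac12,\frac12)$.

ii) The set $\{z\}$ is approachable if and only if $E\log\Delta<\infty$.

iii) Let $\omega(n)\to\infty$. There is a law of $\Delta$ for which $\{z\}$ is not approachable, although every closed half-space containing $z$ is approachable by a recurrent strategy under which, a.s.,
$$T(k+1)\le\omega(T(k))\,T(k)\qquad\text{for all large }k .$$

*Proof:* i) Given $u$, let DM1 always select a queue attaining $w(u)$. In the $k$th cycle it serves for $2^k$ stages with an optimal mixed action. This strategy is recurrent.

Since $E\log\Delta<\infty$, a.s. $\Delta_k\le(3/2)^k$ for large $k$. So $T(k)\sim2^{k+1}$, and the fraction of idle stages tends to zero. The strong law for bounded martingale differences gives $\liminf_n\langle\bar r_n,u\rangle\ge w(u)$ a.s. Theorem 3.1 a) applies.

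ii) Sufficiency follows from i), since $w(u)=\max(u_1,u_2)\ge\langle z,u\rangle$.

Conversely, consider a play with $\bar r_n\to z$. Then $V_{2n}-V_n=nz+o(n)$, so both queues are served during $[n,2n)$ for all large $n$. Let $\zeta_k$ be the starting time of the $k$th changeover. Taking $n=\zeta_k$ gives $\zeta_{k+1}\le2\zeta_k$ and $\Delta_k\le\zeta_k$ for large $k$. Hence $\Delta_k=O(2^k)$.

If $E\log\Delta=\infty$, however, $\Delta_k>3^k$ infinitely often a.s. Convergence to $z$ then has probability zero under every strategy.

iii) Replacing $\omega(n)$ by $\inf_{m\ge n}\omega(m)$, we may assume that $\omega$ is nondecreasing. Put
$$n_0=1,\qquad n_{k+1}=n_k\max\big(2,\lfloor\omega(n_k)/2\rfloor\big).$$
Then $n_{k+1}/n_k\to\infty$, so $(\log n_k)/k\to\infty$. Choose $1\le k_1<k_2<\cdots$ with $\log n_{k_i}\ge2^ik_i$. Let $J$ take the value $k_i$ with probability proportional to $2^{-i}/k_i$, and put $\Delta=n_J$.

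Then $E\log\Delta=\infty$, so $\{z\}$ is not approachable. Also $EJ<\infty$, so a.s. $\Delta_k\le n_{k-1}$ for large $k$.

A half-space containing $z$ contains $(1,0)$ or $(0,1)$. Let DM1 serve the corresponding queue for $n_k$ stages in cycle $k$. The total idle time in the first $k$ cycles is a.s. $o(n_k)$. So $\bar r_n$ converges to that point, uniformly over $\pi_2$ since DM2 has no influence. Moreover $T(k)\sim n_k$ and $T(k)\ge n_k$. For large $k$,
$$T(k+1)/T(k)\le2n_{k+1}/n_k\le\omega(n_k)\le\omega(T(k)).\qquad\square$$

Part iii) shows that Theorem 3.1 fails if the ratios in (2.1) are allowed to diverge at any prescribed rate, however slow.

We finally show that (2.2) cannot be replaced in Corollary 3.3 by a uniform bound on $EY$, or even on $E(Y\log Y)$. A bound on $E[Y(\log Y)^{1+\epsilon}]$ over DM2's strategies does imply (2.2), by Markov's inequality.

*Example:* Let $q=1$, and give DM1 a single action. State 0 leads to rung 1 of an infinite ladder. At rung $j$, DM2 either climbs or exits.

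- Climbing leads to rung $j+1$ or to 0, each with probability $1/2$.
- Exiting leads, with probability $1/j$, into a corridor of $2^j$ stages that ends at 0. Otherwise it leads directly to 0.

A corridor pays $+1$ per stage in its first half and $-1$ in its second half. All other payoffs are zero. Thus $V_\tau=0$ always, and the half-space inequalities for $B=\{0\}$ hold.

Within a cycle, a strategy of DM2 amounts to a random choice of the exit rung, possibly infinite. Choosing rung $j$ produces a corridor with probability $2^{1-j}/j$. The time spent on the ladder has a geometric tail, and $Y\le2\tau$. Hence $\sup_{\pi_2}E(Y\log Y)<\infty$.

Now let DM2 choose rung $j$ in the cycles $2^{j-1}<k\le2^j$. The numbers $N_j$ of corridors in these groups are independent binomial variables with means $1/j$. We have $P(N_j\ge1)\ge1-e^{-1/j}$ and $P(N_j\ge2)\le j^{-2}$. So a.s. $N_j\le1$ eventually, and $N_j=1$ infinitely often.

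The time spent outside corridors in the first $k$ cycles is a.s. $O(k)$, so $T(2^j)=O(2^j)$ a.s. In the middle of a corridor of group $j$, $V_n=2^{j-1}$ and $n\le T(2^j)$. Therefore $\limsup_n\bar r_n>0$ a.s., and $\{0\}$ is not approachable.

## VII. Concluding Remarks

In a countable model, Blackwell's reduction to half-spaces needs only that the system regenerate before the elapsed time grows by an unbounded factor. When the target or the payoff function is bounded, nothing has to be uniform in the hypothesis. The uniform rate in the conclusion comes from the finite block games.

This generality has a price. Our approaching strategy is assembled from solutions of finite games, and is less explicit than the cycle-by-cycle strategy of [12]. Its rate of convergence is not quantified, and the excluding strategies of Theorem 3.4 are not claimed to be stationary.

For nonconvex sets, we proved a converse only under Q1, Q2 or Q3. A characterization of the nonconvex sets approachable by tame strategies in an arbitrary model is left open.
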